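\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Optimal Prizes and Winner Selection for All-Pay Contests with Heterogeneous Priors and Risk Attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowdsourcer who runs a contest must decide who wins and what the winner receives. Luo, Kanhere, Das and Tan derived a profit-maximizing tuple of prize functions for heterogeneous users, assuming that prizes are valued linearly and that the highest effort wins. Their solution also needs its effort formula to be monotone in type. We remove these three restrictions. Types are independent with arbitrary priors, effort costs are convex as in their model, and each user has his own concave utility for money. We assume that the resulting prize costs are all superlinear (a prize cap suffices) or all equal to one linear function, and that the crowdsourcer selects the equilibrium. We prove that a bounded prize tuple, with a suitable winner rule, is optimal among all simultaneous single-winner contests. Optimal efforts are unique, and we give necessary and sufficient optimality conditions and an exact dual formula for the profit. When the prize costs $\Phi_i$ are also finite, differentiable and strictly convex, every optimal contest selects a user whose prize $Z$ has the highest index $Z\Phi_i'(Z)-\Phi_i(Z)$. For $n\ge4$ users with uniform types, quadratic effort cost and square-root utility, the optimal profit is $3(n/48)^{2/3}$. If the highest effort wins and positive efforts have no atoms, no prize tuple earns more than $1.42$.
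\end{abstract}

\section{Introduction}\label{sec:intro}

A crowdsourcing campaign collects work from people whose abilities the organizer cannot observe. Often the work is done first and only one contributor is paid. Such a campaign is an \emph{all-pay contest} between \emph{agents} (users), designed by a \emph{principal} (the crowdsourcer) whose profit is total effort less the cost of the prize.

Luo, Kanhere, Das and Tan \cite{luo14,luo16} studied this problem for agents with different type distributions. In their contest the highest effort wins, and a winner $i$ who exerted effort $b_i$ receives $Z_i(b_i)$. Their main theorem \cite[Theorem~1]{luo14} gives the optimal \emph{prize tuple} $\langle Z_1,\dots,Z_n\rangle$, the efforts it induces, and the profit.

That theorem requires the value of a prize to be linear in its size. A small chance of winning can then be offset, at no cost, by a large prize, and the problem splits into $n$ single-agent problems. The resulting prizes can be extreme: in the $n$-agent example of \cite{luo14}, the prize tends to infinity as the winning effort tends to zero, once $n\ge5$. If agents are risk averse or prizes are capped, winning probability becomes a scarce resource that the agents must share, and the problem no longer splits. We solve this coupled problem.

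Our \textbf{first contribution} is an extension of \cite[Theorem~1]{luo14} to nonlinear, agent-specific prize values and arbitrary independent priors (Theorem~\ref{thm:main}). We keep the conditions of \cite{luo14} on effort costs, and require the convex prize costs to be either all superlinear or linear as in \cite{luo14}. We optimize over the winner rule as well as the prizes, against all simultaneous single-winner contests and all their equilibria. The theorem gives existence, uniqueness of efforts, necessary and sufficient conditions, and the maximum profit. In the linear case it also covers priors for which the effort formula of \cite{luo14} is not monotone, where the profit stated there cannot be attained.

The \textbf{second contribution} is to identify the winner. For smooth prize costs, every optimal contest ranks the agents by an index of their prizes, and we express the prize tuple explicitly in terms of the optimal efforts. Ranking by effort, in the strictly monotone equilibria considered in \cite{luo14}, can lose a factor of order $n^{2/3}$ (Proposition~\ref{prop:high}).

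The optimality conditions are implicit in general. Our \textbf{third contribution} is a criterion under which they reduce, for smooth prize costs, to one scalar equation and one constant prize per agent (Theorem~\ref{thm:const}). When the criterion fails, a solution of that equation still yields a fraction $1-e^{-1/\varepsilon}$ of the optimum, where $\varepsilon$ is the largest winning probability that it calls for.

Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:analysis} contain the model and its analysis. Section~\ref{sec:case} solves two examples exactly, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}

\subsection{Prize design and symmetric contests}
Moldovanu and Sela \cite{ms01} ask how to divide a fixed purse, Cohen et al.\ \cite{cks08} optimize an effort-dependent reward, and Chawla et al.\ \cite{chs12} maximize the best submission. Zhang \cite{zhang24} characterizes effort-maximizing mechanisms for ex ante identical agents with convex costs and a fixed budget. Risk aversion is treated in symmetric settings by Maskin and Riley \cite{mr84} for auctions, and by Luo et al.\ \cite{tist16} for crowdsourcing with an adaptive prize. In our model, priors, effort costs and risk attitudes may all differ across agents, and prizes are costly.

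\subsection{Asymmetric contests and auctions}
Besides \cite{luo14,luo16}, two papers are closest to ours. Andreyanov et al.\ \cite{aks26} build on the theory of feasible winning probabilities \cite{border91,mier11,ckm13}. Under a regularity condition, they solve asymmetric auctions in which the revenue from each type is a nonlinear function of that type's winning probability. Our objective does not have this form: the reward owed to a type depends on the efforts of all lower types, and it then enters a convex cost.

Bojko et al.\ \cite[Theorems~3.5 and~3.6]{bojko} fix the interim payments of asymmetric bidders and minimize every convex risk measure of revenue. In their rule, only the bidder with the largest potential payment pays. If all our agents share one smooth prize cost, our index rule becomes ``the largest prize wins'', which is their rule with payments reversed. What we add is the optimization of efforts, and hence of the interim payments themselves, together with agent-specific curvature. Goel and Hann-Caruthers \cite{luce} obtain a related risk-minimization property under moral hazard. Greenwald et al.\ \cite{gos16} study mathematical programs for auctions with convex perceived payments.

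We also use several classical ideas. Lemma~\ref{lem:eq} is the usual information-rent argument \cite{myerson81}. Lemma~\ref{lem:level} treats each unit of effort separately, as in nonlinear pricing \cite{gls84}. The parametric maximization in Theorem~\ref{thm:main}(d) is in the spirit of Fujishige's work on polymatroids \cite{fuji80}.

\section{The Model}\label{sec:model}

There are $n$ agents with independent private types $v_i\in[0,\bar v]$. The c.d.f.\ $F_i$ of $v_i$ is common knowledge and satisfies $F_i(0)<1$. It may have atoms and gaps. We write $v_i=F_i^{-1}(U_i)$, where the quantiles $U_i$ are independent and uniform on $[0,1]$.

An agent $i$ of type $v$ pays $p_i(b,v)$ for effort $b\ge0$, and values a sum of money $M$ at $h_i(v)w_i(M)$. Here $w_i$ is strictly increasing and concave, $w_i(0)=0$, and $h_i(v)>0$ for $v>0$. Type $0$ does not value prizes and exerts no effort. We divide utility by $h_i(v)$ and \emph{measure prizes in the units $z=w_i(M)$}. An agent thus maximizes his expected prize minus $c_i(b,v):=p_i(b,v)/h_i(v)$. We assume the following for $b\ge0$ and $0<v\le\bar v$.

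\begin{itemize}
\item[(C)] $c_i(b,v)=\int_0^b k_i(a,v)\dd a$, where $k_i\ge0$ is strictly increasing in $a$. Both $k_i$ and $\partial_vk_i$ are continuous, and $-\partial_vk_i$ is nondecreasing in $a$ and positive for $a>0$.
\end{itemize}

We put $k_i(a,0):=\lim_{v\downarrow0}k_i(a,v)$, possibly infinite. The conditions of \cite{luo14} are $p(0,v)=0$, $p'_b>0$, $p''_{bb}>0$, $p'_v\le0$, $p'''_{bbv}\le0$ and $h'>0$. With continuous derivatives they imply (C), because $-\partial_vk=-p''_{bv}/h+p'_bh'/h^2$ and $p''_{bv}(0,v)\le0$. (If costs are given only for $v\ge\underline v>0$, extend $k$ linearly in $v$.)

Giving agent $i$ the prize $z$ costs the principal $\Phi_i(z)\in[0,\infty]$. For example, $\Phi_i=\lambda w_i^{-1}$ if money costs her $\lambda$ per unit, and $\Phi_i=\infty$ above a prize cap. Each $\Phi_i$ is convex, lower semicontinuous and finite near $0$, with $\Phi_i(0)=0$ and $\Phi_i(z)>0$ for $z>0$. We assume one of the following.

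\begin{itemize}
\item[(P1)] \emph{Superlinear case:} $\Phi_i(z)/z\to\infty$ as $z\to\infty$, for every $i$.
\item[(P2)] \emph{Linear case:} for every $i$, $\Phi_i(z)=\lambda z$ and $\lambda k_i(a,\bar v)>1$ for some $a$.
\end{itemize}

Case (P1) covers all concave $w_i$ when prizes are capped. Without a cap it covers, for instance, $w_i(M)=M^{r_i}$ with any $r_i\in(0,1)$. Case (P2) is the setting of \cite{luo14}, with $\lambda$ in place of their $h(\lambda)$. Its inequality holds whenever their effort equation has a solution at the top type. We call the prize costs \emph{smooth} if (P1) holds and every $\Phi_i$ is finite, differentiable and strictly convex.

In a \emph{contest}, the agents simultaneously choose efforts and, possibly, messages. A rule announced in advance, which may be random, then names at most one winner and a prize $Y\ge0$. Losers receive nothing. If $e_i$ is the effort of agent $i$ and $X_i$ indicates that he wins, the profit is
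\begin{equation}\label{eq:profit}
\pi=\sum_i\E\big[e_i-X_i\Phi_i(Y)\big],
\end{equation}
with the convention $0\cdot\infty=0$. Let $\pi^*$ be the supremum of $\pi$ over all contests and all their equilibria with finite expected efforts and prize costs. An \emph{optimal contest} is a contest together with an equilibrium that attains $\pi^*$. We do not claim that it has no other equilibria.

We use the conjugate $\Phi_i^*(m):=\sup_{z\ge0}\{mz-\Phi_i(z)\}$. It is convex and nondecreasing, and $\Phi_i^*(0)=0$. Moreover $\Phi_i(z)=\sup_{m\ge0}\{mz-\Phi_i^*(m)\}$, and $m\ge 0$ attains this supremum exactly when it lies in the subdifferential $\partial\Phi_i(z)$. Under (P1), $\Phi_i^*$ is finite and unbounded.

\section{Analysis}\label{sec:analysis}

We begin with the least reward that sustains given efforts (Lemma~\ref{lem:eq}) and the best efforts when rewards carry given prices (Lemma~\ref{lem:level}). Theorem~\ref{thm:main} then finds prices that coordinate all the agents, and Theorem~\ref{thm:const} treats constant prices. Qualitative properties come last.

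\subsection{Equilibrium strategy}

\begin{defn}[Bayesian Nash equilibrium]
A profile of possibly mixed strategies is an equilibrium if almost every type of each agent uses only actions that maximize his expected utility against the strategies of the others.
\end{defn}

A \emph{schedule} is a nondecreasing function $b_i:[0,\bar v]\to[0,\infty]$ with $b_i(0)=0$ and $\E b_i(v_i)<\infty$. Its \emph{thresholds} are $\tau_i(a):=\inf\{v:b_i(v)>a\}$. For $e\le b_i(\bar v)$ put
\[
\rho_i(e):=\int_0^e k_i(a,\tau_i(a))\dd a,
\]
and define the \emph{reward} $R_i(v):=\rho_i(b_i(v))$. Let $g_i:=-\partial_vc_i$, which by (C) is nonnegative, increasing and convex in effort. Exchanging the order of integration gives, for $v>0$ with $b_i(v)<\infty$,
\begin{equation}\label{eq:reward}
R_i(v)=c_i(b_i(v),v)+\int_0^v g_i(b_i(t),t)\dd t .
\end{equation}
Thus $R_i(v)$ is convex in the schedule. We call the schedule \emph{admissible} if $b_i$ and $R_i$ are bounded.

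A \emph{plan} consists of admissible schedules and a \emph{winner rule}, that is, functions $x_i\ge0$ of the effort profile with $\sum_ix_i\le1$. We require the winning probability $q_i(e):=\E\,x_i(e,b_{-i}(v_{-i}))$ to satisfy $q_i(b_i)>0$ almost surely (a.s.) on $\{b_i>0\}$. The prize tuple of the plan is
\begin{equation}\label{eq:tuple}
Z_i(e):=\rho_i(e)/q_i(e),
\end{equation}
with $Z_i(e):=0$ where this is undefined. We may also reset $Z_i$ to zero on a set of efforts that has probability zero. Inside expectations, $b_i,R_i,q_i,Z_i$ denote the values at the realized type and its effort.

\begin{lem}\label{lem:eq}
(i) In any equilibrium of any contest with finite expected efforts and prize costs, there are schedules $b_i$ such that $\E[e_i\mid v_i]=b_i$ and $\E[X_iY\mid v_i]\ge R_i$ a.s. The inequality is strict for types that randomize their effort.

(ii) The schedules of a plan form an equilibrium under its winner rule and prize tuple, and $\E[X_iY\mid v_i]=R_i$ a.s.
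\end{lem}

\begin{IEEEproof}
We drop the index $i$.

(i) By independence, each action has an effort $e$ and an expected prize $y\ge0$ that do not depend on the agent's type. Let $V(t):=\sup\{y-c(e,t)\}$, taken over actions. This function is nonnegative and nondecreasing. Let $\Theta$ be the set of positive types that best respond with finite expected effort and prize. It contains almost every positive type, since $\Phi$ grows at least linearly.

For $t<t'$, the difference $c(e,t)-c(e,t')$ is strictly increasing in $e$. Hence every optimal effort of $t$ is at most every optimal effort of $t'$, and the mean effort $b$ is nondecreasing on $\Theta$. Extend it by $b(t):=\sup\{b(v):v\in\Theta,\ v\le t\}$, with $\sup\emptyset=0$.

Let $v\in\Theta$ and $v\le t<t'$. Type $v$ has an optimal action with effort $e^*\ge b(v)$, and type $t$ weakly prefers that action to any action with less effort. So $V(t)$ is a supremum over actions with $e\ge e^*$, which gives $V(t')\ge V(t)+c(e^*,t)-c(e^*,t')$. Taking the supremum over $v$,
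\[
V(t')\ge V(t)+c(b(t),t)-c(b(t),t').
\]
For $v\in\Theta$ we therefore have $V'(t)\ge g(b(t),t)$ almost everywhere on $(0,v)$. Since $V$ is monotone and nonnegative, $V(v)\ge\int_0^vg(b(t),t)\dd t$. The expected prize of type $v$ is $V(v)+\E[c(e,v)\mid v]$. Jensen's inequality for the strictly convex $c(\cdot,v)$ and \eqref{eq:reward} finish this part.

(ii) Efforts above $b(\bar v)$ earn no prize. An effort $e\le b(\bar v)$ gives type $v$ at most
\[
\rho(e)-c(e,v)=\int_0^e\big[k(a,\tau(a))-k(a,v)\big]\dd a,
\]
with equality at $e=b(v)$ for almost every $v$. The integrand is nonnegative for $a<b(v)$, where $\tau(a)\le v$. It is nonpositive for $a\ge b(v)$, where $\tau(a)\ge v$. So $b(v)$ is a best response.
\end{IEEEproof}

Suppose now that a unit of reward to type $v$ is charged at a bounded measurable \emph{price} $\mu_i(v)\ge0$. The net gain from obtaining the $a$-th unit of effort from all types $v\ge t$ is
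\[
J_i(a,t):=\E\big[(1-\mu_i(v_i)k_i(a,t))\one{v_i\ge t}\big],\qquad 0<t\le\bar v .
\]
We set $J_i(a,\infty):=0$ for the option of not obtaining it, and define
\[
\Gamma_i(a):=\sup_{t\in(0,\bar v]\cup\{\infty\}}J_i(a,t),\qquad
\Pi_i(\mu_i):=\int_0^\infty\Gamma_i(a)\dd a .
\]
The function $\Gamma_i$ is nonincreasing, with values in $[0,1]$.

\begin{lem}\label{lem:level}
Every schedule satisfies $\E[b_i-\mu_iR_i]\le\Pi_i(\mu_i)$. Equality holds if and only if, for almost every $a>0$,
\begin{equation}\label{eq:effort}
\E\big[(1-\mu_i\,k_i(a,\tau_i(a)))\one{b_i>a}\big]=\Gamma_i(a).
\end{equation}
Over admissible schedules bounded by a constant $\bar b$, the supremum of $\E[b_i-\mu_iR_i]$ is $\int_0^{\bar b}\Gamma_i(a)\dd a$. Such a schedule attains it if and only if \eqref{eq:effort} holds for almost every $a<\bar b$.
\end{lem}

\begin{IEEEproof}
We drop the index $i$. By Tonelli's theorem, $\E[b-\mu R]$ is the integral over $a$ of the left side of \eqref{eq:effort}. The set $\{b>a\}$ is empty, or $[\tau(a),\bar v]$, or $(\tau(a),\bar v]$. Accordingly that left side is $0$, or $J(a,\tau(a))$, or $\lim_{t\downarrow\tau(a)}J(a,t)$. In each case it is at most $\Gamma(a)$.

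It remains to approach $\int_0^{\bar b}\Gamma$. For $a'>a$,
\[
J(a',t)-J(a,t)=-\big[k(a',t)-k(a,t)\big]\,\E[\mu\one{v\ge t}]
\]
is nonpositive and nondecreasing in $t$, by (C). Hence, for a finite set $T\subset(0,\bar v]$, the largest maximizer $t(a)$ of $J(a,\cdot)$ on $T\cup\{\infty\}$ is nondecreasing in $a$. Let $b(v)$ be the length of $\{a\in(0,\bar b):t(a)\le v\}$. This schedule is admissible and has value $\int_0^{\bar b}J(a,t(a))\dd a$. Let $T$ increase to a dense set. Since $J(a,\cdot)$ is left-continuous, $J(a,t(a))$ increases to $\Gamma(a)$, and monotone convergence applies.
\end{IEEEproof}

\textbf{Remark:} Suppose $F_i$ has a positive continuous density $f_i$ and $\mu_i$ is continuous. An interior maximizer $v$ of $J_i(b,\cdot)$ then satisfies
\begin{equation}\label{eq:foc}
\mu_i(v)\,k_i(b,v)-\frac{\partial_vk_i(b,v)}{f_i(v)}\int_v^{\bar v}\mu_i\dd F_i=1 .
\end{equation}
For $\mu_i\equiv\lambda$ this is the effort equation of \cite{luo14}. Condition \eqref{eq:effort} is its global form, and also determines which types are pooled or excluded.

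\subsection{Optimal prize tuple}

A \emph{price system} is a tuple $\mu=(\mu_1,\dots,\mu_n)$ of nonnegative nondecreasing functions such that each $\mu_i$ and each \emph{score} $\sigma_i:=\Phi_i^*(\mu_i)$ is bounded. For given schedules let $W_i(u):=\E[R_i\one{U_i>u}]$. For smooth prize costs define the \emph{index}
\[
I_i(z):=z\Phi_i'(z)-\Phi_i(z)=\Phi_i^*(\Phi_i'(z)),
\]
which is a continuous increasing bijection of $[0,\infty)$. Delivering a reward $R$ with winning probability $q$ costs $q\Phi_i(R/q)$, and the derivative of this cost in $q$ is $-I_i(R/q)$. So the index is what the principal saves per unit of extra winning probability.

\begin{thm}\label{thm:main}
Assume (C) and either (P1) or (P2).
\begin{itemize}
\item[(a)] Some plan with bounded prize functions attains $\pi^*$. In all optimal contests, the efforts are a.s.\ the same nonrandom functions of the types.

\item[(b)] A plan is optimal if and only if there is a price system such that every schedule satisfies \eqref{eq:effort} for almost every $a$ and, a.s.,
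\begin{gather}
\sum_ix_i\sigma_i=\max_i\sigma_i,\label{eq:winner}\\
\mu_i\in\partial\Phi_i(Z_i)\quad\text{whenever }q_i>0.\label{eq:price}
\end{gather}

\item[(c)] The maximum profit is the following minimum over price systems:
\begin{equation}\label{eq:dual}
\pi^*=\min_\mu D(\mu),\qquad D(\mu):=\sum_i\Pi_i(\mu_i)+\E\max_i\Phi_i^*(\mu_i(v_i)).
\end{equation}

\item[(d)] Let the prize costs be smooth, and take the plan in (a). In every optimal contest, a.s.\ when some effort is positive, there is a winner, he maximizes $I_i(Z_i(b_i))$, and he receives $Z_i(b_i)$. For each $s>0$, the function
\begin{equation}\label{eq:G}
u\mapsto\prod_ju_j+\sum_j\frac{W_j(u_j)}{I_j^{-1}(s)}
\end{equation}
has a coordinatewise largest maximizer $G(s)$ on $[0,1]^n$, and a.s.\ on $\{b_i>0\}$,
\begin{equation}\label{eq:explicit}
Z_i(b_i)=\min\Big\{z>0:\ z\prod_{j\ne i}G_j(I_i(z))\ge\rho_i(b_i)\Big\}.
\end{equation}
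\end{itemize}
\end{thm}

\begin{IEEEproof}
We first show that $D(\mu)$ bounds the profit of every contest. We then find a saddle point of a problem with truncated efforts and prices, and prove that the truncations can be removed.

\emph{Step 1: upper bound.} Take a contest, an equilibrium, the schedules of Lemma~\ref{lem:eq}(i), and a price system. We apply in turn the inequality $\Phi_i(Y)\ge\mu_iY-\sigma_i$, Lemma~\ref{lem:eq}(i) together with $\sum_iX_i\le1$, and Lemma~\ref{lem:level}:
\begin{align}
\pi&\le\sum_i\E[b_i-\mu_iX_iY]+\E\sum_iX_i\sigma_i\nonumber\\
&\le\sum_i\E[b_i-\mu_iR_i]+\E\max_i\sigma_i\ \le\ D(\mu).\label{eq:chain}
\end{align}
For a plan, these three inequalities are tight exactly when \eqref{eq:price}, \eqref{eq:winner} and \eqref{eq:effort} hold, respectively. Suppose that some plan and price system satisfy all three conditions. Then the plan is optimal and (c) holds. Every other optimal plan makes \eqref{eq:chain} tight for the same prices, so (b) holds too. Steps 2--5 construct such a pair, with bounded prizes.

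Under either (P1) or (P2) we can fix $a_0>0$ such that, for all $i$,
\begin{equation}\label{eq:a0}
k_i(a_0,\bar v)\,\Phi_i(d_i)/d_i>1,\qquad\text{where } d_i:=c_i(a_0,\bar v).
\end{equation}
Put $\bar b:=2a_0$. Steps 2--4 assume (P1).

\emph{Step 2: a truncated saddle point.} For $N\ge1$, let $L_i=L_i(N)$ be the unique solution of $\Phi_i^*(L_i)=N$. Then $L_i\to\infty$ as $N\to\infty$, and convexity gives $N/L_i\ge1/L_i(1)$. Consider
\[
\mathcal L(b,x;\mu):=\sum_i\E\big[b_i-\mu_iR_i+x_i\Phi_i^*(\mu_i)\big].
\]
Here the $b_i$ are admissible schedules bounded by $\bar b$, the rule $x$ may for now depend on the type profile, and $\mu_i$ is any measurable function of $v_i$ with values in $[0,L_i]$.

By \eqref{eq:reward}, $\mathcal L$ is concave in $(b,x)$. In $\mu$ it is convex and $L^2$-continuous, hence weakly lower semicontinuous, on a weakly compact convex set. Fan's minimax theorem \cite{fan53} states that under these conditions
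\[
\min_\mu\sup_{b,x}\mathcal L=\sup_{b,x}\min_\mu\mathcal L .
\]

The supremum on the right is attained. Along a subsequence of a maximizing sequence, the schedules converge pointwise, by Helly's selection theorem, and the rules converge weakly in $L^2$. By \eqref{eq:reward}, Fatou's lemma and bounded convergence, for each $\mu$ the value of $\mathcal L$ at the limit is at least the limit superior of its values. Taking $\mu_i\equiv L_i$ shows that $\E R_i<\infty$ at the limit. Since $F_i(0)<1$, we have $R_i(v_0)<\infty$ for some $v_0>0$. Then $R_i\le R_i(v_0)+c_i(\bar b,v_0)$, so the limit is admissible.

We may take $x$ to depend on efforts only. Indeed, with $q_i=\E[x_i\mid v_i]$,
\[
\min_\mu\mathcal L=\sum_i\E\Big[b_i-\max_{0\le m\le L_i}\{mR_i-q_i\Phi_i^*(m)\}\Big].
\]
By independence, replacing $x$ with $\E[x\mid b_1,\dots,b_n]$ replaces $q_i$ with $\E[q_i\mid b_i]$. The inner maximum is convex in $q_i$, and $R_i$ is a function of $b_i$. So the value does not fall, by Jensen's inequality.

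We may also take the minimizer $\mu$ on the left to be nondecreasing. Note that
\[
\sup_{b,x}\mathcal L=\sum_i\sup_{b_i}\E[b_i-\mu_iR_i]+\E\max_i\Phi_i^*(\mu_i).
\]
Let $\mu_i^\uparrow$ be the quantile function of $\mu_i(v_i)$, and replace $\mu_i$ with $\E[\mu_i^\uparrow(U_i)\mid v_i]$. By the rearrangement inequality, $\E[\mu_iR_i]$ does not fall for any nondecreasing $R_i$. By independence and Jensen's inequality, the last term does not rise.

The maximizer $(b,x)$ and the minimizer $\mu$ form a saddle point. Therefore \eqref{eq:winner} holds, \eqref{eq:effort} holds for almost every $a<\bar b$, and a.s.
\begin{equation}\label{eq:trunc}
\mu_i\ \text{ maximizes }\ m\mapsto mR_i-q_i\Phi_i^*(m)\ \text{ on }[0,L_i].
\end{equation}
Comparison with zero prices shows that the saddle value is at most $n\bar b$. Comparison with zero efforts then gives
\begin{equation}\label{eq:scores}
\E\max_i\sigma_i\le n\bar b .
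\end{equation}

\emph{Step 3: removing the effort bound.} Let $\bar a_i:=\esssup b_i$. Since $\Gamma_i\ge0$, \eqref{eq:effort} implies
\begin{equation}\label{eq:marg}
k_i(a,\tau_i(a))\,\E[\mu_i\mid b_i>a]\le1\quad\text{for almost every }a<\bar a_i .
\end{equation}
Fix $d>0$ and $0<\kappa<\Phi_i(d)/d$, and choose $m\ge0$ with $md-\Phi_i^*(m)\ge\kappa d$. Once $L_i\ge m$, \eqref{eq:trunc} and $q_i\le1$ give $\mu_iR_i\ge mR_i-\Phi_i^*(m)$. Hence $\mu_i\ge\kappa$ a.s.\ on $\{R_i\ge d\}$. By \eqref{eq:marg}, for all large $N$,
\begin{equation}\label{eq:slope}
\rho_i'(a)=k_i(a,\tau_i(a))\le1/\kappa\quad\text{for almost every $a<\bar a_i$ with }\rho_i(a)\ge d .
\end{equation}

Apply this with $d=d_i$ and $\kappa>1/k_i(a_0,\bar v)$, as \eqref{eq:a0} permits. Any $a\in(a_0,\bar a_i)$ would have $\rho_i(a)\ge d_i$ and $k_i(a,\tau_i(a))\ge k_i(a_0,\bar v)>1/\kappa$. So $\bar a_i\le a_0$. By \eqref{eq:effort}, $\Gamma_i$ vanishes almost everywhere on $(a_0,\bar b)$, and by monotonicity on all of $(a_0,\infty)$. Thus \eqref{eq:effort} holds for almost every $a>0$.

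\emph{Step 4: removing the price bound.} Let $B_i$ be the event that the concave function in \eqref{eq:trunc} has a larger supremum on $[0,\infty)$ than on $[0,L_i]$. This event is determined by $b_i$, and on it $\mu_i=L_i$ a.s. We suppose that $\Pr(B_i)>0$ and derive a contradiction for large $N$.

On $B_i$ agent $i$ has score $N$, so by \eqref{eq:winner} he wins whenever all other scores are below $N$. Independence, \eqref{eq:scores} and Markov's inequality give $q_i\ge1-n\bar b/N\ge1/2$ there. Comparing with $m=0$ in \eqref{eq:trunc}, we obtain on $B_i$
\[
R_i\ge q_iN/L_i\ge2d,\qquad\text{where } d:=1/(4L_i(1)).
\]
Thus $\rho_i(\bar a_i)\ge2d$. Fix $\kappa\in(0,\Phi_i(d)/d)$, and note that neither $d$ nor $\kappa$ depends on $N$. By \eqref{eq:slope}, $\rho_i$ rises from $d$ to $2d$ with slope at most $1/\kappa$. Hence $\bar a_i\ge\kappa d$.

Next, $\E[\mu_i\mid b_i>a]\to L_i$ as $a\uparrow\bar a_i$. To see this, suppose first that $B_i\cap\{b_i<\bar a_i\}$ has positive probability. Then some type with effort below $\bar a_i$ has price $L_i$, and so do all higher types. Otherwise $B_i=\{b_i=\bar a_i\}$ up to a null set, because $B_i$ is determined by $b_i$. In that case $\Pr(B_i\mid b_i>a)\to1$.

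Letting $a\uparrow\bar a_i$ in \eqref{eq:marg} now gives $k_i(\kappa d,\bar v)\,L_i\le1$, which is false for large $N$.

Hence, for large $N$, each $\mu_i$ a.s.\ maximizes $mR_i-q_i\Phi_i^*(m)$ over all $m\ge0$. Where $q_i=0$ this forces $R_i=0$ and so $b_i=0$. Thus $(b,x)$ is a plan. Where $q_i>0$ it gives \eqref{eq:price}. In particular,
\[
(L_i+1)Z_i-\Phi_i^*(L_i+1)\le\Phi_i(Z_i)\le L_iZ_i ,
\]
so a.s.\ the prize has finite cost and $Z_i\le\Phi_i^*(L_i+1)$. We reset $Z_i$ to zero at the efforts where either property fails.

\emph{Step 5: the linear case.} Under (P2) take $\mu_i\equiv\lambda$. Then $\sigma_i=0$, and $\Gamma_i$ vanishes beyond $a_0$. The compactness argument of Step 2 gives an admissible maximizer of $\E[b_i-\lambda R_i]$ among schedules bounded by $\bar b$. It satisfies \eqref{eq:effort} by Lemma~\ref{lem:level}. With $x_i\equiv1/n$ the prizes $n\rho_i$ are bounded, and \eqref{eq:winner} and \eqref{eq:price} hold trivially.

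\emph{Step 6: uniqueness of efforts.} Keep the prices constructed above. Every optimal contest makes \eqref{eq:chain} tight. A winner with $\mu_i=0$ then has $\Phi_i(Y)=0$, so $Y=0$. By Lemma~\ref{lem:eq}(i), types with price zero therefore exert no effort. On $\{\mu_i>0\}$, tightness gives
\begin{equation}\label{eq:tight}
\E[X_iY\mid v_i]=R_i ,
\end{equation}
so effort is not randomized there. Finally, suppose that the schedules of two optimal contests differ with positive probability on $\{\mu_i>0\}$. By \eqref{eq:reward} and the strict convexity of $c_i$, their average has $\E[b_i-\mu_iR_i]>\Pi_i(\mu_i)$. This contradicts Lemma~\ref{lem:level}, and (a) follows.

\emph{Step 7: smooth prize costs.} Put $s_i:=I_i(Z_i)$ in the constructed plan. If $b_i>0$ then $Z_i>0$, and \eqref{eq:price} gives $\mu_i=\Phi_i'(Z_i)$ and $\sigma_i=s_i>0$. If $b_i=0$ then $s_i=0$. So $s_i=\sigma_i\one{b_i>0}$ a.s., and the right side is nondecreasing in $v_i$.

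Consider any optimal contest, on the event that some effort is positive. By tightness of \eqref{eq:chain}, there is a winner $i$, his score is maximal and hence positive, and $\mu_iY-\Phi_i(Y)=\sigma_i$. Thus $Y>0$ and $\mu_i=\Phi_i'(Y)>0$. By \eqref{eq:tight}, $b_i>0$ a.s. It follows that $s_i=\max_js_j$, and strict convexity gives $Y=Z_i$.

Now fix $s>0$ and write $\zeta_j:=I_j^{-1}(s)$. There is at most one winner, so $\sum_j\E[q_j\one{U_j>u_j}]\le1-\prod_ju_j$ for all $u\in[0,1]^n$. Since $R_j=q_jZ_j$,
\begin{align*}
\prod_ju_j-1+\sum_j\frac{W_j(u_j)}{\zeta_j}
&\le\sum_j\E\big[q_j(Z_j/\zeta_j-1)\one{U_j>u_j}\big]\\
&\le\sum_j\E\big[q_j(Z_j/\zeta_j-1)^+\big].
\end{align*}
Both inequalities are tight at $u_j=\Pr(s_j\le s)$. Indeed, the events $\{U_j>u_j\}$, $\{s_j>s\}$ and $\{Z_j>\zeta_j\}$ then coincide a.s., and the highest index wins. Every maximizer of \eqref{eq:G} must therefore make the second inequality tight. As $q_j>0$ on $\{s_j>s\}$, this forces $u_j\le\Pr(s_j\le s)$. So $G(s)$ exists and $G_j(s)=\Pr(s_j\le s)$.

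On $\{b_i>0\}$, the index rule gives $\prod_{j\ne i}\Pr(s_j<s)\le q_i\le\prod_{j\ne i}G_j(s)$ at $s=s_i$. The upper bound shows that $z=Z_i$ satisfies the inequality in \eqref{eq:explicit}. For $0<z<Z_i$, the lower bound gives $z\prod_{j\ne i}G_j(I_i(z))\le zq_i<R_i$. This proves \eqref{eq:explicit}.
\end{IEEEproof}

\textbf{Remark:} Assume (P2) and positive densities on $(\underline v,\bar v)$. For schedules that vanish below $\underline v$, \eqref{eq:reward} gives
\[
\E[b_i-\lambda R_i]=\E\Big[b_i-\lambda c_i(b_i,v_i)-\lambda g_i(b_i,v_i)\frac{1-F_i(v_i)}{f_i(v_i)}\Big].
\]
Theorem~1 of \cite{luo14} maximizes this strictly concave integrand pointwise. If the pointwise maximizers are nondecreasing, Theorem~\ref{thm:main} returns the same efforts and profit. If one of them is not a.s.\ equal to a nondecreasing function, the profit stated in \cite{luo14} strictly exceeds $\pi^*$. This can happen. For $c=b^2/v$ the pointwise maximizer is $v^2f/[2\lambda(vf+1-F)]$, which decreases where $f$ falls steeply enough.

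We next ask when constant prices suffice. For a constant $m$ such that $mk_i(a,\bar v)>1$ for some $a$, let $b_i^m$ be the optimal schedule of the linear case with $\lambda=m$. Let $R_i^m$ be its reward, and put $S_i(m):=\E R_i^m$.

We use Border's theorem \cite{border91,mier11,ckm13}. For independent types, it states that nonnegative measurable functions $q_i(v_i)$ are the winning probabilities of some rule based on types if and only if
\begin{equation}\label{eq:border}
\sum_i\E[q_i\one{v_i\in A_i}]\le1-\prod_i\Pr(v_i\notin A_i)
\end{equation}
for all measurable sets $A_1,\dots,A_n$. If each $q_i$ is a function of $b_i$, conditioning as in Step 2 gives a rule based on efforts with the same $q_i$.

\begin{thm}\label{thm:const}
Assume (C) and either (P1) or (P2). Let the numbers $\xi\ge0$, $z_i>0$ and $m_i\in\partial\Phi_i(z_i)$ be such that every $b_i^{m_i}$ is defined, $\Phi_i^*(m_i)=\xi$ for all $i$, and
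\begin{equation}\label{eq:clear}
\sum_i\omega_i=1,\qquad\text{where }\omega_i:=S_i(m_i)/z_i .
\end{equation}
Put $\bar\pi:=\sum_i[\E b_i^{m_i}-\omega_i\Phi_i(z_i)]$, $\varepsilon:=\max_i\esssup R_i^{m_i}/z_i$ and $\theta:=1-e^{-1/\varepsilon}$.
\begin{itemize}
\item[(a)] We have $\pi^*\le\bar\pi$, and a contest with the constant prizes $z_i$ earns at least $\theta\bar\pi$.
\item[(b)] If the functions $q_i=R_i^{m_i}/z_i$ satisfy \eqref{eq:border}, then $\pi^*=\bar\pi$, and the efforts $b_i^{m_i}$ and prizes $z_i$ are optimal. For smooth prize costs, this condition is also necessary for $\pi^*=\bar\pi$.
\end{itemize}
Such numbers exist if the prize costs are smooth, $k_i(a,\bar v)\to\infty$ as $a\to\infty$ for all $i$, and $\pi^*>0$. In that case $z_i=I_i^{-1}(\xi)$ and $m_i=\Phi_i'(z_i)$, so \eqref{eq:clear} is one equation in $\xi$.
\end{thm}

\begin{IEEEproof}
(a) Since $\Phi_i(z_i)=m_iz_i-\xi$, \eqref{eq:clear} gives $D(m)=\sum_i[\E b_i^{m_i}-m_iS_i(m_i)]+\xi=\bar\pi$. So $\pi^*\le\bar\pi$.

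Given sets $A_i$, let $y:=\sum_i\E[R_i^{m_i}\one{v_i\in A_i}]/z_i$. Then $y\le1$ and $\sum_i\Pr(v_i\in A_i)\ge y/\varepsilon$. The right side of \eqref{eq:border} is thus at least $1-e^{-y/\varepsilon}$, which by concavity is at least $\theta y$. So the functions $\theta R_i^{m_i}/z_i$ satisfy \eqref{eq:border}. By convexity, the schedule $\theta b_i^{m_i}$ has a reward $R_i\le\theta R_i^{m_i}$. Hence there is a plan with these schedules and $q_i=R_i/z_i$. Its profit is at least $\theta\bar\pi$.

(b) Under the stated condition, the same construction works with $1$ in place of $\theta$. Conversely, if $\pi^*=\bar\pi$, an optimal plan makes \eqref{eq:chain} tight at the prices $m_i$. Its efforts are then $b_i^{m_i}$. For smooth costs, \eqref{eq:price} forces $Z_i=z_i$ wherever $q_i>0$. So $q_i=R_i^{m_i}/z_i$, and \eqref{eq:border} holds.

For existence, note that $\Pi_i(m)$ is finite and convex for $m>0$, hence continuous. It has $-S_i(m)$ as a subgradient, so $S_i$ is nonincreasing. As $m'\to m$, the schedules $b_i^{m'}$ can be taken uniformly bounded. By Fatou's lemma, any pointwise subsequential limit is optimal at $m$, so it equals $b_i^m$ a.s. Thus $\E b_i^m$ is continuous in $m$, and so is $S_i(m)=(\E b_i^m-\Pi_i(m))/m$.

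It follows that $\sum_i\omega_i$ is continuous in $\xi>0$ and tends to $0$ as $\xi\to\infty$. If it vanished for all $\xi$, we would have $\pi^*\le D(m)=\xi$ for all $\xi>0$, contrary to $\pi^*>0$. So some $S_i(m_i)$ stays bounded away from zero as $\xi\downarrow0$, while $z_i\to0$. The sum then tends to infinity, and the intermediate value theorem applies.
\end{IEEEproof}

\subsection{Qualitative properties}

We now examine which of the properties emphasized in \cite{luo14} survive when prize values are nonlinear.

\subsubsection{Strategy autonomy (SA)}
This is the property that an agent's equilibrium effort does not depend on the priors of the others. Under (P2) the optimal effort is $b_i^\lambda$, so SA holds for arbitrary priors. Under (P1) it can fail, as Section~\ref{sec:case} shows. For smooth costs that meet the condition of Theorem~\ref{thm:const}(b), a weaker form remains: the other agents affect $b_i$ only through the number $\xi$.

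\subsubsection{Individual rationality (IR)}
By \eqref{eq:reward}, almost every type $v$ in a plan obtains the normalized utility $\int_0^vg_i(b_i(t),t)\dd t\ge0$. This is strictly positive whenever some lower type exerts positive effort.

\subsubsection{Diminishing marginal returns (DMR)}
In \cite{luo14}, profit grows linearly with the number of identical agents. No single-winner contest can achieve this under (P1).

\begin{prop}\label{prop:dmr}
Fix finitely many classes $(F_\ell,c_\ell,\Phi_\ell)$ that satisfy (C) and (P1), and let class $\ell$ have $n_\ell\ge1$ agents. Then $\pi^*$ is the restriction to integer points of a concave function of $(n_\ell)$, and $\pi^*/n\to0$ as $n=\sum_\ell n_\ell\to\infty$.
\end{prop}

\begin{IEEEproof}
The function $D$ is convex and is invariant under permutations within classes. Averaging shows that \eqref{eq:dual} has a minimizer with one price function per class. For such prices,
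\[
D=\sum_\ell n_\ell\Pi_\ell(\mu_\ell)+\int_0^\infty\Big[1-\prod_\ell\Pr(\sigma_\ell\le s)^{n_\ell}\Big]\dd s .
\]
This is concave in real $n_\ell\ge1$, and so is its infimum over prices. A constant price $m$ gives $\pi^*\le n\max_\ell\Pi_\ell(m)+\max_\ell\Phi_\ell^*(m)$. Finally, $\Pi_\ell(m)$ is at most the length of $\{a:mk_\ell(a,\bar v)<1\}$, which tends to $0$ as $m\to\infty$.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

We take $c_i(b,v)=b^2/v$, as in the case study of \cite{luo14}. We compare the optimal contest with contests in which the highest effort wins.

\subsection{Theoretical underpinnings}

The following bound covers the strictly monotone equilibria considered in \cite{luo14}. It does not cover equilibria in which agents pool at a positive effort.

\begin{prop}\label{prop:high}
Let $\bar v=1$ and $\Phi_i(z)=z^2$, with any $n$ and any priors. Suppose that the highest effort wins. For every prize tuple, and every equilibrium in which no positive effort level has positive probability, $\pi\le9\cdot4^{-4/3}<1.42$.
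\end{prop}

\begin{IEEEproof}
Let $H_i$ be the c.d.f.\ of agent $i$'s effort and let $H:=\prod_iH_i$. An effort $b>0$ wins with probability $q_i=\prod_{j\ne i}H_j(b)\ge H(b)$. Equilibrium utility is nonnegative, so $b^2\le q_iZ_i$. This effort therefore contributes to the profit at most
\[
\max_{z\ge0}\big\{\sqrt{q_iz}-q_iz^2\big\}=3\cdot4^{-4/3}q_i^{1/3}.
\]
Zero efforts contribute at most zero. On $(0,\infty)$ the $H_i$ are continuous and $\dd H=\sum_iq_i\dd H_i$. Hence $\sum_i\int q_i^{1/3}\dd H_i\le\int H^{-2/3}\dd H\le3$.
\end{IEEEproof}

Both examples below rest on one calculation. Let the type at quantile $u$ be $\nu u^\alpha$, and let its price be $mu^{\alpha-1}$, with $\alpha\ge1$. Then
\[
J(a,\nu u^\alpha)=1-u-\frac{2am}{\alpha\nu}\,(u^{-\alpha}-1).
\]
This is concave in $u$ and is maximized at $u^{\alpha+1}=\min\{1,2am/\nu\}$. So \eqref{eq:effort} holds for
\begin{equation}\label{eq:power}
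b=\frac{\nu}{2m}\,u^{\alpha+1},\qquad\text{whose reward is}\qquad R=\frac{\nu(\alpha+1)}{2m^2(\alpha+2)}\,u^{\alpha+2}.
\end{equation}

\subsection{Efforts, prizes and profit}

\subsubsection{Two agents with different risk attitudes}
Let $\Phi_1(z)=z^2$ and $\Phi_2(z)=3z^{4/3}$, so that agent~1 is the more risk averse. Let $v_1=\frac{44}5U_1^9$ and $v_2=\frac{208}5U_2^{7/3}$. These priors are chosen so that the solution has a closed form. With the prices $\mu_1=2U_1^8$ and $\mu_2=4U_2^{4/3}$, \eqref{eq:power} gives
\[
b_1=\tfrac{11}5U_1^{10},\qquad R_1=U_1^{11},\qquad b_2=\tfrac{26}5U_2^{10/3},\qquad R_2=U_2^{13/3}.
\]
The scores are $U_1^{16}$ and $U_2^{16/3}$. So \eqref{eq:winner} holds if agent~1 wins when $26b_1>11b_2$ and agent~2 wins otherwise. Then $q_1=U_1^3$ and $q_2=U_2^{1/3}$, and \eqref{eq:tuple} gives
\[
Z_1(b_1)=(5b_1/11)^{4/5}=U_1^8,\qquad Z_2(b_2)=(5b_2/26)^{6/5}=U_2^4 .
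\]
As $\Phi_i'(Z_i)=\mu_i$, the plan is optimal by Theorem~\ref{thm:main}(b). Its expected effort is $\frac15+\frac65$ and its expected prize cost is $\frac1{20}+\frac9{20}$, so $\pi^*=\frac9{10}$. This agrees with \eqref{eq:dual}, where $\Pi_1+\Pi_2=\frac7{10}$ and $\E\max_i\sigma_i=\frac15$.

\subsubsection{Many agents with uniform priors}
Let $v_i$ be uniform on $[0,\nu_i]$, with any smooth prize costs. By \eqref{eq:power} with $\alpha=1$, we have $b_i^m=\nu_iU_i^2/(2m)$ and $R_i^m=\nu_iU_i^3/(3m^2)$. Equation \eqref{eq:clear} becomes
\[
\sum_i\omega_i=\sum_i\frac{\nu_i}{12\,z_i\Phi_i'(z_i)^2}=1,\qquad z_i=I_i^{-1}(\xi),
\]
which has exactly one solution $\xi$. The required winning probabilities are $q_i=4\omega_iU_i^3$. They are feasible if and only if every $\omega_i\le1/4$.

Necessity follows from $q_i\le1$. For sufficiency, the vector $(4\omega_i)$ lies in $[0,1]^n$ and sums to $4$, so it is a mixture of indicator vectors of four-element sets. After efforts are sunk, the principal can therefore draw four finalists, including agent $i$ with probability $4\omega_i$. The finalist with the largest $m_ib_i/\nu_i$, and hence the largest $U_i$, wins $z_i$. By Theorem~\ref{thm:const}(b), this contest is optimal.

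For $\Phi_i(z)=z^2$, put $A:=\sum_i\nu_i$ and suppose that $4\max_i\nu_i\le A$. Then all prizes equal $z=(A/48)^{1/3}$, and
\begin{equation}\label{eq:uniform}
b_i=\frac{v_i^2}{4z\nu_i},\qquad \pi^*=\frac{A}{12z}-z^2=3\Big(\frac A{48}\Big)^{2/3}.
\end{equation}

\subsection{Results}

\subsubsection{Who should win}
In the first example, agent~1 wins whenever his effort exceeds $11/26$ of his rival's. By Theorem~\ref{thm:main}(d), every optimal contest does the same. So no contest that selects the highest effort is optimal there, whatever its prizes and equilibrium.

\subsubsection{Growth of profit}
For $n\ge4$ agents with uniform types on $[0,1]$ and $\Phi_i(z)=z^2$, \eqref{eq:uniform} gives $\pi^*=3(n/48)^{2/3}$. This equals $3$ at $n=48$ and $12$ at $n=384$, while the contests of Proposition~\ref{prop:high} stay below $1.42$. The growth is concave, as Proposition~\ref{prop:dmr} requires. The efforts in \eqref{eq:uniform} depend on the other priors through $A$, so SA fails.

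\subsubsection{The linear case revisited}
For the same agents with $\Phi_i(z)=\lambda z$, the prize function of \cite{luo14} is $(2\lambda b)^{2-n/2}/(3\lambda^2)$, which is unbounded for $n\ge5$. Theorem~\ref{thm:const}(b) applies with $\xi=0$, $m_i=\lambda$ and $z_i=n/(12\lambda^2)$. The four-finalist contest thus earns the same profit, $n/(12\lambda)$, with one fixed prize.

\section{Conclusion}\label{sec:conc}

We have extended the optimal prize tuple of Luo et al.\ to arbitrary independent priors and to agent-specific convex prize costs that are superlinear or capped. A prize that depends only on the winner's identity and effort remains optimal among simultaneous single-winner contests, provided that the winner rule is optimized with it. For smooth prize costs, that rule must rank the agents by the index $Z\Phi_i'(Z)-\Phi_i(Z)$.

Our results let the principal select the equilibrium, and they keep the restriction to one winner, which matters when agents are risk averse. We leave open whether the optimum can be made the only equilibrium outcome, and how it changes when several agents may be paid.

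\end{document}
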